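# Nonlinear sufficient dimension reduction in polynomial time for normal predictors and algebraic contours

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the regression $Y=g(\mathbf X)+\varepsilon$, where $\mathbf X$ is $p$-dimensional normal with unknown mean and covariance and $g(\mathbf X)$ has a bounded fourth moment. The error is independent and centered, with finite variance and a characteristic function that vanishes on no interval. Suppose each slice $\{g>q\}$ is determined by the signs of unknown polynomials whose degrees sum to at most $m$. We construct a polynomial-time estimator of the sufficient predictor $g$ that is uniformly consistent when $n/p^s\to\infty$, where $s=2000m^5$. The exponent does not depend on the accuracy, and no rank, approximate normality, linearity or coverage condition is placed on the polynomials. When $g$ is a fixed unknown polynomial, or continuous coercive function, of finitely many $L_2$-bounded polynomials of degree at most $k$, with $k\ge2$, the condition $n/p^k\to\infty$ suffices. That condition is already necessary for the identity link with normal errors. The constants are obtained by compactness and are not explicit.

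## 1. Introduction

A regression with many predictors is often governed by a few functions of them. Sufficient dimension reduction (SDR) looks for these functions without modeling the way they act on the response. In its nonlinear form [Cook (2007)], it seeks a map $\boldsymbol\phi:\mathbb R^p\to\mathbb R^d$ such that
$$Y\perp\!\!\!\perp \mathbf X\mid\boldsymbol\phi(\mathbf X).\tag{1}$$

Li, Artemiou and Li (2011) approached (1) through the contours of the regression, which become hyperplanes in a suitable feature space. They proved that their principal support vector machine (PSVM) is unbiased when the feature space is dense in $L_2$. They also found by simulation that its accuracy is stable as $p$ increases. These findings leave a gap. A space that can be fitted from polynomially many observations, such as the polynomials of a fixed degree, is far from dense. The linearity condition, which replaces denseness in kernel sliced inverse regression [Wu (2008)], generally fails in such a space, even for normal $\mathbf X$. The later theory of nonlinear SDR [Lee, Li and Chiaromonte (2013), Choi, Tang and Li (2026)] keeps the distribution of $\mathbf X$ fixed. Can a feature space of *fixed* degree recover curved contours to *arbitrary* accuracy when $p$ is large?

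For linear $\boldsymbol\phi$ much is known. Sliced inverse regression is consistent, under its usual assumptions, exactly when $p/n\to0$ [Lin, Zhao and Liu (2018)]. For normal predictors, running times whose exponent in $p$ is free of the accuracy are available for intersections of halfspaces [Vempala (2010)], polynomial links [Chen and Meka (2020)] and ReLU networks [Chen, Klivans and Meka (2021)]. Damian, Lee and Bruna (2025) identify the sample exponent for a general link; see also Diakonikolas et al. (2025).

For polynomial $\boldsymbol\phi$, the closest results are those of Nichani, Damian and Lee (2023), Wang, Nichani and Lee (2024), Fu et al. (2025) and Tabanelli et al. (2026). They concern special or random polynomials that are approximately normal, and require nondegenerate low-order Hermite coefficients of the link. For sets cut out by arbitrary polynomials, polynomial regression reaches error $\delta$ with an exponent of order $\delta^{-2}$ [Klivans, O'Donnell and Servedio (2008), Kane (2011)]. In the absence of noise, rational approximation [Beigel, Reingold and Spielman (1995)] lowers this exponent, but it still diverges as $\delta\to0$.

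We answer the question affirmatively for normal predictors and additive errors, under the conditions on $g$ and $\varepsilon$ given in Section 4. First, one exponent serves all regressions whose slices are cut out by polynomials of bounded total degree. To our knowledge this is new even for the noiseless intersection of two quadratic regions. Second, for polynomial and continuous coercive links of arbitrary polynomials of degree $k\ge 2$, order $p^k$ observations suffice, with no logarithmic factor. Finally, the linearity condition is a conclusion of the analysis. The procedure keeps adding features until, in the limit, the condition holds.

Section 2 explains the idea and Section 3 defines the estimator. Section 4 states the main results, and Section 5 develops the three facts behind them. Section 6 gives applications and discusses limitations. Proofs are collected in the Appendix.

## 2. Principal components in a polynomial feature space: The basic idea

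Let $\mathbf X\sim\gamma=N(\mathbf 0,\mathbf I_p)$, with $p$ large and even, and consider
$$Y=f(X_1X_2+\zeta)+\varepsilon,\qquad \zeta=\frac{X_3X_4+\cdots+X_{p-1}X_p}{\sqrt{p/2-1}}.$$
In general no linear reduction is possible. The sufficient predictor $X_1X_2+\zeta$ is not close to normal. However, it is a function of the three variables $X_1,X_2,\zeta$, which are nearly independent and normal. The polynomial $\zeta$ behaves like an extra coordinate of $\mathbf X$, except that it has degree 2. We shall find such coordinates first and regress on them afterwards.

Let $\mathcal V$ be the polynomials of degree at most $s$, with the inner product and norm of $L_2(\gamma)$. Its dimension $N$ satisfies $p^s/s!\le N\le(s+1)p^s$. Let $h_\alpha$ be the orthonormal Hermite polynomials, and let $\mathcal H_j$ be the span of those with $|\alpha|=j$. The *Wick product* is the bilinear operation defined by
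$$h_\alpha\diamond h_\beta=\binom{\alpha+\beta}{\alpha}^{1/2}h_{\alpha+\beta}.\tag{2}$$
For $w\in L_2(\gamma)$, define a symmetric operator on $\mathcal V$ by $\langle u,B_wv\rangle=\int w\,(u\diamond v)\,d\gamma$. Since $\sum_{\alpha\le\beta}\binom{\beta}{\alpha}=2^{|\beta|}$, we have
$$\|B_w\|_F\le2^s\|w\|,\qquad\text{and hence}\qquad\|u\diamond v\|\le2^s\|u\|\,\|v\|\quad(u,v\in\mathcal V),\tag{3}$$
where $\|\cdot\|_F$ is the Frobenius norm. Thus the number of large eigenvalues of $B_w$ is bounded independently of $p$.

If $w(\mathbf x)=P(Y>q\mid\mathbf X=\mathbf x)$, then $B_w1$ is, up to location and scale, the normal function of a PSVM on $\mathcal V$ with squared loss. For $s=1$, the operator also contains the principal Hessian matrix of Li (1992). Its eigenfunctions can split a product such as $X_1X_2$ into factors, while leaving $\zeta$ intact.

We extract the leading eigenfunctions, form new weights from them and from $Y$, and repeat. For linear predictors, recursions of this kind appear in Cook and Li (2002), Chen and Meka (2020) and Damian, Lee and Bruna (2025). Spectral estimates based on Hermite features are used in the last of these papers and by Tabanelli et al. (2026).

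## 3. Estimation procedure

### 3.1. Principal components by halving

Suppose we have $n'$ independent copies of a random symmetric operator $A$ on $\mathcal V$. We want a subspace of dimension at most $r$ that nearly contains the range of $B=EA$.

Let $J\ge0$ be the smallest integer with $r2^J\ge N$. Put $r_j=r2^{J-j}$ and $\mathcal E_0=\mathcal V$. At stage $j=1,\ldots,J$, average $n_j=\lfloor n'2^{-j/2}/3\rfloor$ unused copies of $A$ and compress the average to $\mathcal E_{j-1}$. An empty average is zero. Let $\mathcal E_j\subseteq\mathcal E_{j-1}$ be spanned by the $r_j$ eigenvectors with the largest absolute eigenvalues. The output is $\mathcal E_J$.

**Proposition 1.** *Suppose $\|B\|_F\le b$, $E\langle u,Av\rangle^2\le b^2$ for all unit vectors $u,v$, and $n'\ge6N$. The projection $\Pi$ onto $\mathcal E_J$ satisfies*
$$\|(I-\Pi)B\|_{\rm op}\le13\,b\,r^{-1/4}+\rho,\qquad E\rho\le Cb\,(N/n')^{1/4},$$
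*where $\rho\ge0$ and $C$ is an absolute constant.*

The bound uses only second moments, and it has none of the logarithmic factors of matrix concentration inequalities.

### 3.2. The recursion

Fix a list $\mathbf a^{(1)},\mathbf a^{(2)},\ldots$ of the finitely supported rational sequences $(a_0,a_1,\ldots)$, computable in polynomial time, in which each sequence appears infinitely often. The only tuning parameter is $s$.

1. Compute the sample mean and covariance of $\lfloor n/4\rfloor$ observations. Replace $\mathbf X$ by $\hat{\boldsymbol\Sigma}^{-1/2}(\mathbf X-\hat{\boldsymbol\mu})$ in all the others. Start with an empty list of features $\xi_1,\xi_2,\ldots$.

2. For $t=1,\ldots,T=\lfloor\log n\rfloor$, let $\omega_t=\sum_{i\ge1}a^{(t)}_i\xi_i$, summed over the features constructed so far. Take $\lfloor n/\{2t(t+1)\}\rfloor$ unused observations. For each of the two weights
$$w=\cos\{a_0^{(t)}Y+\omega_t(\mathbf X)\},\qquad w=\sin\{a_0^{(t)}Y+\omega_t(\mathbf X)\},$$
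apply halving with $r=t$ and $\langle u,Av\rangle=w\cdot(u\diamond v)(\mathbf X)$. Take an orthonormal basis of each output, padded with zeros if $N<t$. Append to the list the components of these $2t$ functions in $\mathcal H_1,\ldots,\mathcal H_s$.

3. Let $\mathcal C_t$ consist of the linear combinations of $\cos\omega_1,\sin\omega_1,\ldots,\cos\omega_t,\sin\omega_t$ whose coefficients have absolute sum at most $t$. Let $\hat g$ be the least squares fit over $\mathcal C_T$ to the remaining observations, computed to within $1/n$.

After round $t$ there are $st(t+1)$ features. For fixed $s$, the procedure uses a number of operations polynomial in $n$ and $p^s$. As usual, we count an $N\times N$ spectral decomposition as $O(N^3)$ operations.

## 4. Consistency and optimality

Throughout, we observe $n$ independent copies of $(\mathbf X,Y)$, where
$$Y=g(\mathbf X)+\varepsilon,\qquad\mathbf X\sim N(\boldsymbol\mu,\boldsymbol\Sigma),\qquad Eg^4(\mathbf X)\le K,\tag{4}$$
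and $\boldsymbol\Sigma$ is positive definite. The error is independent of $\mathbf X$ and has a fixed unknown law with mean 0 and finite variance. Its characteristic function $\chi$ is assumed to vanish on no interval. This allows $\varepsilon=0$. Since $g=E(Y\mid\mathbf X)$, it is sufficient and is a function of every $\boldsymbol\phi$ satisfying (1).

**Definition 1.** A function $g$ has *contour degree* at most $m$ if, for every $q\in\mathbb R$, the indicator of $\{g>q\}$ is almost everywhere a function of the signs of finitely many polynomials whose degrees sum to at most $m$. The polynomials and the function may depend on $q$.

For an integer $s\ge2$, we consider three classes of regressions (4). In each of them $p$, $\boldsymbol\mu$ and $\boldsymbol\Sigma$ are arbitrary.

**(A)** $g$ has contour degree at most $m$, where $m\ge1$ and $s\ge2000m^5$.

**(B)** $g=f(\phi_1,\ldots,\phi_d)$, where the $\phi_j$ are polynomials of degree at most $s$ with $E\phi_j^2(\mathbf X)\le K$. The link $f:\mathbb R^d\to\mathbb R$ is fixed and continuous, and along every polynomial curve $\mathbb R\to\mathbb R^d$ it is either constant or unbounded.

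**(C)** Every set $\{g>q\}$ agrees almost everywhere with $\{uv>0\}$ for some polynomials $u,v$ of degree at most $s$.

Class (B) allows every polynomial link, of any degree. It also allows every continuous *coercive* link, meaning that $|f(\mathbf x)|\to\infty$ as $|\mathbf x|\to\infty$. The estimator uses neither $f$ nor $d$.

**Theorem 1.** *Fix one of the classes (A), (B), (C), and let $\delta>0$. There are $M$ and $r$, depending only on $\delta$, $s$, $K$, the error law and, in class (B), the link, with the following property. For every regression in the class and every $n\ge Mp^s$,*
$$E\{\hat g(\mathbf X)-g(\mathbf X)\}^2\le\delta,$$
*where $\mathbf X$ is independent of the sample. Moreover, with probability at least $1-\delta$, some function of the first $r$ features is within $\delta$ of $g$ in mean square. In class (B) with a coercive link, on the same event each $\phi_j$ is within $\delta$ in mean square of the span of $1,\xi_1,\ldots,\xi_r$.*

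Thus $\hat g$ is uniformly consistent whenever $n/p^s\to\infty$, and the number of features needed for a given accuracy does not grow with $p$. The next result shows that this sample size cannot be reduced in class (C), or in class (B) with the identity link, even with unlimited computation.

**Theorem 2.** *Let $\mathbf X\sim\gamma$ and $\varepsilon\sim N(0,\sigma^2)$ with $\sigma>0$. Let $g$ range over the polynomials of degree at most $s$ with $Eg^2\le K$ and $Eg^4\le K$. Every estimator has maximal mean squared error at least $c\min(1,p^s/n)$, where $c>0$ depends only on $s$, $K$ and $\sigma$.*

## 5. Asymptotic analysis

We prove Theorem 1 by passing to the limit along a sequence of regressions, indexed by $\nu$, with arbitrary dimensions $p_\nu$. We first describe the limit of the feature space. We then identify the $\sigma$-field generated by the limiting features, and finally show that $g$ is measurable with respect to it.

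### 5.1. The limit of the feature space

Let $\mathbf z=(z_1,z_2,\ldots)$ be a finite or countable family of independent standard normal variables. Give each $z_i$ a positive integer *grade* $\kappa_i$, and write $[\alpha]=\sum_i\kappa_i\alpha_i$. A *polynomial of weight at most $k$* is an element of the closed span of $\{h_\alpha(\mathbf z):[\alpha]\le k\}$. Let $H$ be the space of those of weight at most $s$, and define $\diamond$ by (2). The weights and the product are unaffected by orthogonal changes of variables within each grade.

**Proposition 2.** *Let $g_\nu$ be tight under $\gamma$, and let countably many bounded sequences $u_\nu\in\mathcal V$ be given. Along a subsequence, there are grades $\kappa_i\le s$ and polynomials $z_{i\nu}\in\mathcal H_{\kappa_i}$ such that:*

1. *$(g_\nu,\mathbf z_\nu)$ converges in law to some $(g,\mathbf z)$, with $\mathbf z$ as above.*
2. *$h_\alpha(\mathbf z_\nu)\diamond h_\beta(\mathbf z_\nu)-\binom{\alpha+\beta}{\alpha}^{1/2}h_{\alpha+\beta}(\mathbf z_\nu)\to0$ in $L_2(\gamma)$, where the Wick product is taken in the original variables.*
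3. *Each given sequence has a limit $u=\sum c_\alpha h_\alpha(\mathbf z)\in H$, in the sense that $\limsup_\nu\|u_\nu-\sum_{\alpha\in S}c_\alpha h_\alpha(\mathbf z_\nu)\|\to0$ as the finite set $S$ increases to $\{[\alpha]\le s\}$. The limit of the component of $u_\nu$ in $\mathcal H_j$ is the part of this sum with $[\alpha]=j$.*

In particular, joint laws and inner products of the given sequences converge. This proposition is a limiting form of the decomposition of De and Servedio (2014). Related ideas are in Nualart and Peccati (2005), Kane (2017) and Herry, Malicet and Poly (2024). We include a proof because we need the statement about Wick products.

### 5.2. The linearity condition

Given step 1, let $P_{\mathbf X}$ be the law of the standardized predictor and put $L=dP_{\mathbf X}/d\gamma$. From now on, $g$ is expressed in the standardized coordinates. This does not change its class. Set $b=2\cdot6^s$.

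Call a run of the procedure *$\nu$-accurate* if $T\ge\nu$,
$$\|L-1\|_{L_2(\gamma)}\le1/\nu,\qquad\|L^{-1}-1\|_{L_2(P_{\mathbf X})}\le1/\nu,\tag{5}$$
and, for both weights in each round $t\le\nu$,
$$\|(I-\Pi)B\|_{\rm op}\le13\,b\,t^{-1/4}+1/\nu.\tag{6}$$
Here $B$ is the expectation of $A$ given step 1 and the earlier rounds.

Take a sequence of regressions (4), with a $\nu$-accurate run for the $\nu$th. Regard the outputs as deterministic polynomials, setting those not yet constructed to zero. Apply Proposition 2 to the basis functions from step 2, together with any countable collection of other bounded sequences. Let $\xi_i$ now denote the limiting features. Let $\mathcal U\subseteq H$ be the closed span of $1,\xi_1,\xi_2,\ldots$, and let $\mathcal G$ be the completed $\sigma$-field that they generate.

**Theorem 3.** *After an orthogonal change of variables within each grade, $\mathbf z$ splits as $(\mathbf z',\mathbf z'')$ with $\mathcal G=\sigma(\mathbf z')$ up to null sets. Moreover, for all $u,v\in H$,*
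$$E(u\mid\mathcal G)\in\mathcal U,\qquad E(uv\mid g,\mathcal G)=E(uv\mid\mathcal G).\tag{7}$$

The first relation in (7) is the linearity condition in the feature space. The second says that, given the features, the first two inverse moments contain no further information. Neither requires any assumption on the contours.

### 5.3. Exhaustiveness

Inverse moments can miss part of a regression, and this is usually excluded by a coverage assumption. The next theorem shows that they cannot miss an algebraic slice, however small its probability and however many variables it involves.

**Theorem 4.** *Let an event $D$ be determined by the signs of polynomials $\phi_1,\ldots,\phi_l$ in $\mathbf z$, of weights at most $k_1,\ldots,k_l$, where $\sum k_j\le m$ and $m\ge1$. If*
$$E\{I_Dh_\alpha(\mathbf z)\}=0\qquad\text{whenever }0<[\alpha]\le2000m^5,$$
*then $P(D)$ is 0 or 1.*

The noise sensitivity bound of Kane (2011) shows that matching many moments forces $P(D)$ to be *close* to 0 or 1. Obtaining exactly 0 or 1 from a bounded number of moments is what frees the exponent in Theorem 1 from $\delta$. Our proof borrows Kane's device of rotating between two independent normal vectors.

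## 6. Applications and further discussions

Taking $\varepsilon=0$ in class (A) and thresholding $\hat g$ at $1/2$ gives the following result. The misclassification probability is at most four times the mean squared error.

**Corollary 1.** *Let $\mathbf X$ be nondegenerate normal, and let $Y\in\{0,1\}$ be any function of the signs of $d$ polynomials of degree at most $k$. Put $s=2000(dk)^5$. A classifier with expected error at most $\delta$ can be computed from $C(d,k,\delta)\,p^s$ observations, in time polynomial in that number.*

Class (A), with $m$ free of $p$, also covers any fixed semialgebraic function of polynomials of bounded degree, subject to (4). Indeed, the set $\{(\mathbf x,q):f(\mathbf x)>q\}$ is then described by a fixed finite family of polynomials. Similarly, a ReLU network with $l$ hidden units, applied to polynomials of degree $k$, has contour degree at most $k2^{l+1}$, as one sees by listing its activation patterns.

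Class (C) covers ratios of polynomials of degree at most $s$. It also covers monotone or unimodal functions, possibly discontinuous, of one such polynomial. The five simulation models of Li, Artemiou and Li (2011) belong to it with $s=2$.

There is evidence that the exponent in class (A) must grow with $m$ even for a single linear index. By Hobby and Rice (1965), some function $f:\mathbb R\to\{-1,1\}$ with at most $m$ sign changes is orthogonal, under the normal law, to all polynomials of degree less than $m$. The regression $f(\boldsymbol\beta^\top\mathbf X)$, with $|\boldsymbol\beta|=1$ and $\mathbf X\sim\gamma$, has contour degree at most $m$ and generative exponent at least $m$. Low-degree methods therefore need about $p^{m/2}$ observations or more [Damian, Lee and Bruna (2025)]. We do not know the correct order between $m$ and $m^5$.

Theorem 1 concerns the dependence on $p$. Its proof gives no explicit bound for $M$ or $r$ in terms of $\delta$, and we make no claim about performance at moderate sample sizes. The proof also uses the normality of $\mathbf X$ and the additive error. Explicit constants and nonnormal predictors remain open.

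## Appendix: Proofs

We use two standard facts about a nonzero polynomial $u$ of degree at most $k$ in normal variables:
$$\|u\|_q\le(q-1)^{k/2}\|u\|_2\quad(q\ge2),\qquad P(|u|\le\eta\|u\|_2)\le Ck\,\eta^{1/k}.\tag{8}$$
See Janson (1997), Chapter 5, and Carbery and Wright (2001). Both are free of the dimension and extend to $L_2$ limits. In particular, weights add under multiplication, and a nonzero polynomial of finite weight is almost surely nonzero.

### Proof of Proposition 1

The case $J=0$ is trivial. Otherwise, let $\Pi_j$ project onto $\mathcal E_j$, and put $B_j=\Pi_jB\Pi_j$ and $\Delta_j=\Pi_{j-1}-\Pi_j$. Write the compressed average at stage $j$ as $B_{j-1}+Z_j$. Conditioning on the earlier stages and using an eigenbasis of $B_{j-1}$ gives
$$E\|Z_j\|_F^2\le b^2r_{j-1}^2/n_j,\qquad E\|Z_jB_{j-1}\|_F^2\le b^4r_{j-1}/n_j.$$
Each discarded eigenvalue has absolute value at most $(b+\|Z_j\|_F)r_j^{-1/2}$. Therefore
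$$\begin{aligned}\|\Delta_jB_{j-1}\|_{\rm op}^2&=\|\Delta_jB_{j-1}^2\Delta_j\|_{\rm op}\\&\le b\,\|\Delta_j(B_{j-1}+Z_j)\|_{\rm op}+\|Z_jB_{j-1}\|_F\le b^2r_j^{-1/2}+\rho_j,\end{aligned}$$
where $\rho_j\ge0$ and $E\rho_j\le3b^2(r_{j-1}/n_j)^{1/2}$.

Since $B_{j-1}-B_j=\Delta_jB_{j-1}+\Pi_jB_{j-1}\Delta_j$, we obtain
$$\|(I-\Pi)B\|_{\rm op}\le\|B-B_J\|_{\rm op}\le2b\sum_jr_j^{-1/4}+2\sum_j\rho_j^{1/2}.$$
The first term on the right is at most $13br^{-1/4}$. Also $r_{j-1}\le4N2^{-j}$, and $n_j\ge n'2^{-j/2}/6$ because $n'\ge6N$. Hence $r_{j-1}/n_j\le24(N/n')2^{-j/2}$, and the expectation of the second term is at most $Cb(N/n')^{1/4}$. ∎

### Proof of Proposition 2

*Construction.* Choose countable sets $\mathcal A_j$ of bounded sequences in $\mathcal H_j$, $1\le j\le s$, that contain the components of the given sequences and are closed under three operations:

- taking rational linear combinations;
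- taking Wick products of total degree at most $s$;
- for $u\in\mathcal A_{a+c}$ with $a,c\ge1$, adjoining a pair of unit sequences $v_\nu\in\mathcal H_a$, $v'_\nu\in\mathcal H_c$ that maximize $\langle u_\nu,v_\nu\diamond v'_\nu\rangle$.

Pass to a subsequence along which all inner products between members converge, as do the constant terms of the given sequences. Take the closure of $\mathcal A_j$ among bounded sequences under the seminorm $\limsup\|u_\nu\|$, and factor out null sequences. The result is a separable Hilbert space $\mathcal S_j$. By (3), $\diamond$ maps $\mathcal S_a\times\mathcal S_c$ continuously into $\mathcal S_{a+c}$ when $a+c\le s$.

Let $\mathcal P_j$ be the orthogonal complement in $\mathcal S_j$ of all such products with $a+c=j$. Let the sequences $z_{i\nu}$ represent orthonormal bases of $\mathcal P_1,\ldots,\mathcal P_s$, with $\kappa_i=j$ for those in $\mathcal P_j$. By induction on $j$, the Wick monomials $\mathbf z_\nu^{\diamond\alpha}$ with $[\alpha]=j$ span a dense subspace of $\mathcal S_j$.

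*Small contractions.* Let $\zeta\in\mathcal P_j$ and $a+c=j$, with $a,c\ge1$. Choose $u\in\mathcal A_j$ within $\eta$ of $\zeta$, and let $v,v'$ be its maximizing pair. As $\zeta\perp v\diamond v'$, (3) gives $\lim\langle u_\nu,v_\nu\diamond v'_\nu\rangle\le2^s\eta$. Applying (3) again and letting $\eta\to0$, we find
$$\sup\{\langle\zeta_\nu,e\diamond e'\rangle:e\in\mathcal H_a,\ e'\in\mathcal H_c,\ \|e\|=\|e'\|=1\}\to0.\tag{9}$$

For a tensor $F$ of order $j$, write $I(F)=\sum F_{i_1\ldots i_j}\,x_{i_1}\diamond\cdots\diamond x_{i_j}$. Then $\|I(F)\|^2\le j!\|F\|_F^2$, with equality for symmetric $F$, and $I(F)\diamond I(F')=I(F\otimes F')$. Thus (9) says that the symmetric tensor of $\zeta_\nu$, viewed as a $p^a\times p^c$ matrix, tends to zero in operator norm.

*Products.* Take any $l$ of the sequences $z_{i\nu}$, with repetitions allowed, and call them $\zeta_i=I(F_i)$. The product formula [Janson (1997), Chapter 7] expresses $\zeta_1\cdots\zeta_l$ as a sum over partial pairings of the tensor indices, in which no pair lies within one tensor. Each term is $I$ applied to the corresponding contraction.

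Suppose two tensors are joined by at least one pair, and some index of one of them is not paired with the other. Contract these two first. By (9), the result tends to zero in Frobenius norm. Each further contraction multiplies the norm by at most the norm of the next tensor, so the term is negligible. In the remaining terms, every tensor is either untouched or completely paired with one other. Hence, in $L_2(\gamma)$,
$$\zeta_1\cdots\zeta_l=\sum_{\pi}\ \prod_{\{i,i'\}\in\pi}\langle\zeta_i,\zeta_{i'}\rangle\ \mathop{\diamond}_{i\text{ unmatched}}\zeta_i+o(1),\tag{10}$$
where $\pi$ ranges over the partial matchings of $\{1,\ldots,l\}$.

Taking expectations in (10) gives, in the limit, the moments of independent standard normal variables. Tightness and a further subsequence give part 1. Without its remainder, (10) is the expansion of a monomial in Hermite polynomials. Induction on $l$ therefore gives
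$$\mathbf z_\nu^{\diamond\alpha}=\sqrt{\alpha!}\,h_\alpha(\mathbf z_\nu)+o(1).$$
Part 2 follows from the associativity and continuity of $\diamond$. The sequences $\mathbf z_\nu^{\diamond\alpha}/\sqrt{\alpha!}$ with $[\alpha]=j$ form an orthonormal basis of $\mathcal S_j$, which gives part 3. ∎

### Proof of Theorem 3

By (5), laws under $P_{\mathbf X}$ and under $\gamma$ have the same limits. In particular, $g_\nu$ is tight under $\gamma$. For a weight $w$, the operator in (6) is $B_{L\,E(w\mid\mathbf X)}$, so $\|B\|_F\le b$ by (3).

Let $u,v\in H$ be finite combinations of Hermite monomials, and put $u_\nu=u(\mathbf z_\nu)$ and $v_\nu=v(\mathbf z_\nu)$. These belong to $\mathcal V$. For either weight in round $t\le\nu$, (6) gives
$$|\langle u_\nu,Bv_\nu\rangle|\le\big\{b\|\Pi u_\nu\|+(13bt^{-1/4}+1/\nu)\|u_\nu\|\big\}\|v_\nu\|.$$
The nonzero limits of the basis functions for the range of $\Pi$ are orthonormal and lie in $\mathcal U$. By Bessel's inequality, $\lim\|\Pi u_\nu\|\le\|\Pi_{\mathcal U}u\|$, where $\Pi_{\mathcal U}$ projects onto $\mathcal U$.

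Fix a finitely supported rational $\mathbf a$. It is used in arbitrarily late rounds, when all features in its support are available. Combine the sine and cosine weights, let $\nu\to\infty$ using Proposition 2, (5) and (8), and then let $t\to\infty$ along these rounds. This yields
$$\Big|\chi(a_0)\,E\big[e^{\mathrm i(a_0g+\sum a_i\xi_i)}(u\diamond v)\big]\Big|\le2b\,\|\Pi_{\mathcal U}u\|\,\|v\|.$$
By continuity, the inequality holds for all $u,v\in H$ and all finitely supported real $\mathbf a$. If $u\perp\mathcal U$, the expectation vanishes whenever $\chi(a_0)\ne0$, and hence for all $a_0$. Uniqueness of Fourier transforms gives
$$E(u\diamond v\mid g,\mathcal G)=0\qquad(u\in H\ominus\mathcal U,\ v\in H).\tag{11}$$

Identify $\mathcal P_j$ with the closed span of the $z_i$ of grade $j$. Let $\mathcal Q_j$ be the closed span of the projections onto $\mathcal P_j$ of the features of degree $j$. Choose the variables so that $\mathbf z'$ consists of bases of the $\mathcal Q_j$, and $\mathbf z''$ of bases of the $\mathcal P_j\ominus\mathcal Q_j$.

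Each $z_i$ in $\mathbf z''$ is orthogonal to $\mathcal U$. A monomial $h_\alpha\in H$ involving $z_i$ is a multiple of $z_i\diamond h_\beta$ for some $h_\beta\in H$. By (11), it is also orthogonal to $\mathcal U$. Thus every feature is a function of $\mathbf z'$.

Conversely, a feature of degree $j$ is the sum of its projection onto $\mathcal P_j$ and a function of the variables in $\mathbf z'$ of grade less than $j$. By induction on $j$, every element of $\mathcal Q_j$ is $\mathcal G$-measurable. So $\mathcal G=\sigma(\mathbf z')$.

The first relation in (7) is (11) with $v=1$. For the second, it suffices by continuity to take $u=h_\alpha$ and $v=h_\beta$. Their product is a linear combination of terms $h_{\alpha'}\diamond h_{\beta'}$ with $\alpha'\le\alpha$ and $\beta'\le\beta$. A term involving only $\mathbf z'$ is $\mathcal G$-measurable. In any other term, one factor is orthogonal to $\mathcal U$, so both conditional expectations vanish by (11). ∎

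### Proof of Theorem 4

Suppose the conclusion fails. Replacing $D$ by its complement if necessary, assume $0<\pi=P(D)\le1/2$. Discard any zero $\phi_j$ and all variables of grade greater than $m$. Put
$$R=\prod_j\phi_j,\qquad R_j=\prod_{i\ne j}\phi_i,\qquad\tau=\frac1{17m^2}.$$
By (8), $ER^2>0$.

*Step 1: an inequality on the circle.* Let $S$ be a complex polynomial of degree at most $2m$ with $S(x_0)=0$. In the $L_2$ norm of the unit circle,
$$\|S/(x-x_0)\|\le2m\|S\|.\tag{12}$$
Indeed, if $S=\sum c_ix^i$, the $i$th coefficient of the quotient is $\sum_{a\ge0}x_0^ac_{i+1+a}$. For $x_0\neq0$ it also equals $-\sum_{a\ge0}x_0^{-a-1}c_{i-a}$. Use the first formula when $|x_0|\le1$ and the second otherwise. In each case the coefficient vector is a sum of at most $2m$ truncated shifts of $(c_i)$, with multipliers of modulus at most 1.

Now let $\phi$ and $\psi$ be trigonometric polynomials of degrees at most $k$ and $m-k$. With $x=e^{\mathrm i\theta}$, write $\phi=x^{-k}F(x)$ and $\psi=x^{-(m-k)}G(x)$. Factor $F$ into at most $2k$ linear factors. Replacing $x$ by $e^{\mathrm i\tau}x$ adds $(e^{\mathrm i\tau}-1)x$ to each factor. Expanding the product and applying (12) once for each removed factor gives
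$$\|\{F(e^{\mathrm i\tau}\cdot)-F\}G\|\le\{(1+2m\tau)^{2k}-1\}\|FG\|\le5mk\tau\|FG\|,$$
since $4mk\tau<1/4$. The factor $e^{-\mathrm ik\tau}$ contributes at most another $k\tau\|FG\|$. Therefore
$$\|\{\phi(\cdot+\tau)-\phi\}\psi\|\le6mk\tau\,\|\phi\psi\|.\tag{13}$$

*Step 2: a polynomial that detects stable points.* Let $\tilde{\mathbf z}$ be an independent copy of $\mathbf z$, and put
$$z_i(\theta)=z_i\cos(\kappa_i\theta)+\tilde z_i\sin(\kappa_i\theta).$$
This process is stationary in $\theta$. The operator $\mathsf Tu=E\{u(\mathbf z(\tau))\mid\mathbf z\}$ multiplies $h_\alpha$ by $\prod_i\cos^{\alpha_i}(\kappa_i\tau)$, whose square is at most $e^{-[\alpha]\tau^2}$. Define
$$V_j=E\big[\{\phi_j(\mathbf z(\tau))-\phi_j(\mathbf z)\}^2\mid\mathbf z\big],\qquad W=R^2-4\sum_jV_jR_j^2.$$
Since $V_j=\mathsf T(\phi_j^2)-2\phi_j\mathsf T\phi_j+\phi_j^2$, the weight of $W$ is at most $2m$.

If the $\phi_j$ involve finitely many variables, then $\phi_j(\mathbf z(\theta))$ is a trigonometric polynomial of degree at most $k_j$. Stationarity and (13) give
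$$E(V_jR_j^2)\le(6mk_j\tau)^2ER^2.$$
The general case follows by approximation and (8). Hence
$$EW\ge(1-144m^4\tau^2)ER^2\ge ER^2/2.$$

Where $W>0$, no $\phi_j$ vanishes and $\sum_jV_j/\phi_j^2<1/4$. By Chebyshev's inequality, the conditional probability that any sign changes between $\mathbf z$ and $\mathbf z(\tau)$ is then less than $1/4$. Thus
$$\mathsf TI_D\ge3/4\qquad\text{on }D\cap\{W>0\}.\tag{14}$$

*Step 3: contradiction.* The hypothesis gives $E(I_DW)=\pi EW$ and $E(I_DR^4)=\pi ER^4$. Since $W\le R^2$, the Cauchy–Schwarz inequality and (8) yield
$$\tfrac12\pi ER^2\le E(I_DW)\le P(D\cap\{W>0\})^{1/2}(\pi9^m)^{1/2}ER^2.$$
So $P(D\cap\{W>0\})\ge\pi/(4\cdot9^m)$. By (14) and $\pi\le1/2$,
$$E(\mathsf TI_D-\pi)^2\ge\frac{\pi}{64\cdot9^m}.$$
On the other hand, $I_D-\pi$ has no Hermite terms of weight at most $2000m^5$, so
$$E(\mathsf TI_D-\pi)^2\le\pi e^{-2000m^5\tau^2}\le\pi e^{-6.9m}.$$
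These bounds are incompatible, because $\log(64\cdot9^m)<6.4m$. ∎

### Proof of Theorem 1

*Step 1: accurate runs are likely.* Given the standardization, $P_{\mathbf X}$ is normal. Let $c_i$ be the eigenvalues of its covariance, and $\eta_i$ the coordinates of its mean in the corresponding basis. The second moments of the normal sample mean and covariance give
$$\sum_i\{\eta_i^2+(c_i-1)^2\}=O_P(p^2/n)$$
as $p^2/n\to0$, uniformly in $\boldsymbol\mu$ and $\boldsymbol\Sigma$. When all $c_i<2$,
$$\int L^2d\gamma=\prod_i\{1-(c_i-1)^2\}^{-1/2}\exp\{\eta_i^2/(2-c_i)\}.$$
The same formula, with $1/c_i$ and $\eta_i^2/c_i$ in place of $c_i$ and $\eta_i^2$, gives $\int L^{-2}dP_{\mathbf X}$. Since $s\ge2$, for each fixed $\nu$ the probability of (5) tends to one as $n/p^s\to\infty$.

Under (5), we have $\|B\|_F\le b$. For unit $u,v$, (3) and (8) give
$$E\langle u,Av\rangle^2\le\|L\|_2\|u\diamond v\|_4^2\le2\cdot36^s\le b^2.$$
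Thus Proposition 1 applies conditionally in every round whose batch has at least $6N$ observations. For each $\nu$ and $\delta$, there is therefore an $M_\nu$ such that $n\ge M_\nu p^s$ ensures $T\ge\nu$ and makes the run $\nu$-accurate with probability greater than $1-\delta$, uniformly over (4).

*Step 2: reduction to a limit.* Put
$$d_t=\inf_{h\in\mathcal C_t}\|g-h\|^2_{L_2(P_{\mathbf X})}.$$
For a coercive link in class (B), add to $d_t$ the squared $L_2(P_{\mathbf X})$ distances of the $\phi_j$ from the span of 1 and the features of the first $t$ rounds. In either case $d_t$ is nonincreasing. We claim that there are $t$ and $M$ such that, throughout the class,
$$T\ge t\quad\text{and}\quad P(d_t>\delta)\le\delta\qquad\text{whenever }n\ge Mp^s.\tag{15}$$

Otherwise, (15) fails with $t=\nu$ and $M=M_\nu$ for every $\nu$. By Step 1, we can then select for each $\nu$ a regression in the class and a $\nu$-accurate run with $d_\nu>\delta$.

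Pass to a subsequence along which $g_\nu$ converges in law, and choose a countable dense set of continuity points $q$ of the limit. In classes (A) and (C), normalize the polynomials describing each $\{g_\nu>q\}$ to have norm one in $L_2(\gamma)$; they may be taken nonzero. In class (A), discard constant polynomials. There are then finitely many possible lists of degrees and functions of the signs. By a diagonal argument, we may assume that these do not depend on $\nu$, for each $q$ and all large $\nu$. In class (B), the $\phi_{j\nu}$ are bounded in $L_2(\gamma)$, by (5), (8) and the Cauchy–Schwarz inequality.

Apply Proposition 2 and Theorem 3, including all these polynomial sequences. In class (B), continuity gives $g=f(\boldsymbol\phi)$. In classes (A) and (C), the limiting polynomials are almost surely nonzero and $P(g=q)=0$. By the portmanteau theorem, $\{g>q\}$ is therefore described almost surely by the same sign conditions on the limiting polynomials. In all cases $Eg^4\le K$.

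*Step 3: $g$ is $\mathcal G$-measurable.*

In class (A), (7) gives
$$E\{I(g>q)h_\alpha(\mathbf z'')\mid\mathbf z'\}=0\qquad(0<[\alpha]\le s).$$
For almost every $\mathbf z'$, the slice is determined by the signs of polynomials in $\mathbf z''$ whose weights sum to at most $m$. By Theorem 4, $P(g>q\mid\mathbf z')\in\{0,1\}$. This holds for a dense set of $q$, so $g$ is $\mathcal G$-measurable.

In class (C), $E(uv\mid g,\mathcal G)$ is positive on $\{g>q\}$ and nonpositive elsewhere. By (7), $\{g>q\}=\{E(uv\mid\mathcal G)>0\}$ almost surely, and the same conclusion follows.

In class (B), we use extreme responses, as Chen and Meka (2020) do for linear predictors. Put
$$c=E(|\boldsymbol\phi|^2\mid\mathcal G),\qquad c'=\max\{|f(\mathbf x)|:|\mathbf x|^2\le c+1\}.$$
On $\{|g|>c'\}$ we have $|\boldsymbol\phi|^2-c>1$. By (7), the integral of $|\boldsymbol\phi|^2-c$ over this event is zero. Thus $|g|\le c'$ almost surely.

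Fix a variable $z_i$ in $\mathbf z''$. For almost all values of the other variables, $\boldsymbol\phi$ is a polynomial curve in $z_i$ along which $f$ is bounded, and hence constant. All Hermite coefficients of $g$ involving $z_i$ therefore vanish, so $g$ is $\mathcal G$-measurable. If $f$ is coercive, the curve itself is bounded, and hence constant. Then $\boldsymbol\phi$ is $\mathcal G$-measurable, and $\phi_j\in\mathcal U$ by (7).

*Step 4: conclusion.* Trigonometric polynomials in finitely many $\xi_i$, with rational frequencies, are dense in $L_2(\mathcal G)$. Choose one, $h$, with $E\{g-h(\boldsymbol\xi)\}^2<\delta/2$. There is a fixed $t$ such that $h(\boldsymbol\xi_\nu)\in\mathcal C_t$ for all large $\nu$. By (5), convergence in law and the fourth moment bound,
$$\|g_\nu-h(\boldsymbol\xi_\nu)\|^2_{L_2(P_{\mathbf X})}\to E\{g-h(\boldsymbol\xi)\}^2.$$
In the coercive case, also approximate the $\phi_j\in\mathcal U$ by finite linear combinations, with total squared error less than $\delta/2$, and increase $t$ accordingly. These errors converge as well, by (5) and (8). Thus $d_\nu\le d_t<\delta$ for large $\nu$. This contradiction proves (15), and with it the assertions about the features, for $r=st(t+1)$.

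The final fit uses at least $n/4$ fresh observations and $2T$ functions bounded by 1. Bounding the variances of their empirical products with each other and with $Y$ gives
$$E\sup_{h\in\mathcal C_T}|(E_n-E)(h^2-2Yh)|\le CT^3n^{-1/2}.$$
Here $E_n$ averages over these observations, the inner expectation is conditional on the features, and $C$ depends only on $K$ and $E\varepsilon^2$. Since $0\in\mathcal C_T$ and $Eg^2\le K^{1/2}$, (15) implies
$$E\{\hat g(\mathbf X)-g(\mathbf X)\}^2\le\delta+\delta K^{1/2}+2CT^3n^{-1/2}+n^{-1}.$$
Decreasing $\delta$ and increasing $M$ completes the proof. ∎

### Proof of Theorem 2

Consider $g_{\mathbf e}=\rho\sum_{|\alpha|\le s}e_\alpha h_\alpha$, where $\mathbf e\in\{-1,1\}^N$ and $\rho^2=c_0/\max(n,N)$. For small $c_0$, (8) shows that these functions satisfy the moment bounds. Changing one sign gives Kullback–Leibler divergence $2n\rho^2/\sigma^2\le1/2$ between the laws of the sample, and hence total variation at most $1/2$.

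Put the uniform prior on $\mathbf e$. Any guess of $e_\alpha$, including the sign of the corresponding coefficient of an estimator, is wrong with probability at least $1/4$. Each wrong sign costs at least $\rho^2$ in squared error. The Bayes risk is therefore at least $N\rho^2/4$, which is Assouad's bound. The result follows from $N\ge p^s/s!$. ∎
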